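\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\SE}{\mathcal{E}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SH}{\mathcal{H}}
\newcommand{\II}{\operatorname{II}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\w}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\wto}{\rightharpoonup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Sharp Sobolev Exponent\\ for Minimal Distortion Morphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

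\begin{abstract}
A time-dependent vector field that carries one compact hypersurface of
$\R^{n+1}$ onto another distorts its first and second fundamental forms.
Bihun, Chicone, and Harris proved that the resulting bending and morphing
distortion energies have minimizers among the fields in a ball of
$L^2(0,1;W^{k,2}_0)$ if $k\geq (n+7)/2$ and $k\geq (n+9)/2$ respectively.
We prove that both energies have minimizers for every real $k\geq (n+3)/2$.
This includes the critical value, at which the fields need not be Lipschitz.
In every dimension and for each of the two energies, we show that the
statement is false for every smaller $k$. We also answer the question of
those authors whether a large ball contains minimizers in its interior. For
the bending energy it need not. For the morphing energy with positive weights
it does only if the hypersurfaces differ by a rigid motion.
\end{abstract}

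\section{Introduction}
\subsection{Summary of Results}

Consider two isotopic compact hypersurfaces $M$ and $N$ in a ball
$\Omega\subset\R^{n+1}$, and the vector fields $v$ for which the evolution
equation $dq/dt=v(q,t)$ moves $M$ onto $N$ in unit time. The bending
distortion energy $E$ compares the fundamental forms of $N$ with those of $M$
through the time-one map. The morphing distortion energy $\SE$ makes the same
comparison at every intermediate time. The main theorem of Bihun, Chicone,
and Harris \cite[theorems~1.4 and~2.8]{BCH} provides minimizers among the
fields of norm at most $P$ in $L^2(0,1;W^{k,2}_0(\Omega;\R^{n+1}))$. It
requires $k\geq (n+1)/2+3$ for $E$ and $k\geq (n+1)/2+4$ for $\SE$.

We determine the exact range of this theorem. For each of the two
functionals, it holds if and only if
$$k\geq k_*:=\frac{n+1}{2}+1.$$
For plane curves, the orders $4$ and $5$ are thus replaced by $2$. For
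surfaces in $\R^3$, the integer orders $5$ and $6$ are replaced by $5/2$. We
also show that, in general, the minimizers have norm exactly $P$, however
large $P$ is.

\subsection{Background and Motivation}

The existence theory for variational problems on flows goes back to Dupuis,
Grenander, and Miller \cite{DGM} and to Trouv\'e and Younes \cite{TY}. It
rests on an embedding of the space of vector fields into $C^r$ with $r\geq1$,
as do \cite{BCH} and later work on surface matching such as \cite{AMY}. On the
Sobolev scale, Bruveris and Vialard \cite{BV} showed that for $k>k_*$ the flow
consists of diffeomorphisms of class $H^k$, and they obtained minimizing
geodesics in this range. They do not treat $E$ or $\SE$, but their estimates
and the trace theorem make the direct method applicable when $k>k_*$ and
$k\geq 5/2$. Existence theorems for related static problems, where a bulk
energy regularizes a surface energy, are proved in \cite{IRS} and \cite{SHK};
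the second paper uses a compact trace of the deformation gradient.

At $k=k_*$ the embedding into $C^1$ fails. Trajectories are still unique, as
Zuazua showed \cite{Z}. The Sobolev regularity of critical flows on the circle
was studied by Figalli \cite{F}, and that of flows of fields with
exponentially integrable gradient by Bru\`e and Nguyen \cite{BN} and by
Ambrosio, Nicolussi Golo, and Serra Cassano \cite{ANS}. These results control
the derivative of the flow almost everywhere in the ambient space. Our
functionals depend on the derivative along the null set $M$, and because they
are not convex, we need its strong convergence. We obtain it by transporting
the volume of $M$ with the flow. The transported measures satisfy a uniform
growth condition, so that a trace inequality of the type due to Adams
\cite{A} applies to them. Second derivatives of the flow are never estimated.
Instead we work with the Gauss map, in the spirit of the weak immersions used
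by Rivi\`ere \cite{R}.

Our examples for $k<k_*$ use two known ideas. The first is due to Bauer and
Maor \cite{BM}: below the critical exponent, a region can be contracted almost
to a point at bounded cost, and any deformation can then be performed cheaply
at the small scale. The second is the second variation argument by which Bihun
and Chicone \cite[section~5]{BC} showed that there is no minimal deformation
diffeomorphism of a closed curve onto a much shorter one. We extend that
argument to Sobolev homeomorphisms in all dimensions.

Finally, \cite[section~5]{BCH} asks whether the admissible set has a minimizer
in its interior, and expects a positive answer for both functionals when $P$
is large. Theorem~\ref{th:boundary} below shows that both expectations fail.

\subsection{Preliminaries, Definitions, and Results}

Put $d=n+1\geq2$, so that $k_*=d/2+1$. Let $\Omega\subset\R^d$ be an open ball
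centered at the origin. Throughout, $M,N\subset\Omega$ are compact, connected,
oriented, smooth embedded $n$-manifolds, possibly with boundary, that are
smoothly isotopic in $\Omega$. We write $g_M$, $\II_M$, and $\w_M$ for the
fundamental forms and the volume form of $M$, and similarly for $N$. Tensors
on $M$ are measured in the Hilbert--Schmidt norm defined by $g_M$. We fix
weights $B_1,B_2\geq0$.

For real $k\geq0$, let $V^k$ be the closure of $C_c^\infty(\Omega;\R^d)$ in
$H^k(\R^d;\R^d)$, with any fixed Hilbert norm equivalent to that of $H^k$. For
integer $k$ this is $W^{k,2}_0(\Omega;\R^d)$. Let $\SH^k=L^2(0,1;V^k)$. For
$v\in\SH^k$ we write $v_t=v(\cdot,t)$ and $\|v\|=\|v\|_{\SH^k}$. We first
formulate the problem so that it makes sense for every $k$.

\begin{definition}\label{df:imm}
A \emph{weak immersion} is a continuous map $f:M\to\R^d$ of class $W^{1,1}$
whose differential is injective almost everywhere. Let $\sigma_f$ be the least
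singular value of $df$, let $g_f=\langle df,df\rangle$, and let $\nu_f$ be the
oriented unit normal to the image of $df$. If $\nu_f\in W^{1,1}$, put
$\II_f(X,Y)=\langle d\nu_f X,df\,Y\rangle$. The \emph{distortion} of $f$ is
$$W(f)=B_1\int_M\|g_f-g_M\|^2\,\w_M+B_2\int_M\|\II_f-\II_M\|^2\,\w_M .$$
The second term is $+\infty$ if $B_2>0$ and $\nu_f\notin W^{1,1}$, and it is
omitted if $B_2=0$. For a weak immersion $h$ with values in $N$, put
$$\Lambda(h)=B_1\int_M\|h^*g_N-g_M\|^2\,\w_M
+B_2\int_M\|h^*\II_N-\II_M\|^2\,\w_M .$$
\end{definition}

\begin{definition}\label{df:adm}
A \emph{stage} is a pair $(v,F)$, where $v\in\SH^k$ and
$F:M\times[0,1]\to\Omega$ is continuous, such that every $f_t=F(\cdot,t)$ is
an injective weak immersion and, for almost every $p\in M$, the curve
$t\mapsto F(p,t)$ is an absolutely continuous solution of
\begin{equation}\label{eq:ode}
\frac{dq}{dt}=v(q,t).
\end{equation}
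Point values of $v_t$ are understood as limits of averages over balls. A stage
is a \emph{morph} from $M$ to $N$ if $f_0$ is the inclusion and $f_1(M)=N$.
The admissible set $\SA^k_P$ consists of the morphs with $\|v\|\leq P$. The
\emph{bending} and \emph{morphing distortion energies} are
$$E(v,F)=\Lambda(f_1),\qquad \SE(v,F)=\int_0^1W(f_t)\,dt .$$
\end{definition}

The last integral is an upper integral; for $k\geq k_*$ its integrand will be
seen to be lower semicontinuous. If $r\geq1$ is an integer and $k>d/2+r$, then
$V^k$ embeds into $C^r$, and the flow of every $v\in\SH^k$ consists of $C^r$
diffeomorphisms \cite[appendix~C]{TY}. For a $C^2$ embedding $f$, the tensors
$g_f$ and $\II_f$ are the pull-backs of the fundamental forms of $f(M)$. Hence
our admissible set and functionals are exactly those of \cite{BCH} for the
values of $k$ considered there.

The velocity of a smooth isotopy extends to a smooth field with compact
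support in $\Omega$ (see \cite[lemma~2.1]{BCH}). We fix $P_0=P_0(k)>0$ such
that $\SA^k_{P_0}$ contains a smooth morph.

\begin{theorem}\label{th:main}
Let $k\geq (n+3)/2$ be real.\\
(i) Every $v\in\SH^k$ belongs to exactly one stage $(v,F^v)$ that starts at
the inclusion. If $F^v(M,1)=N$, then $F^v(\cdot,1):M\to N$ is a homeomorphism
which, together with its inverse, is of class $W^{1,q}$ for all $q<\infty$.\\
(ii) If $\SA^k_P$ is not empty, then each of the functionals $E$ and $\SE$ has
a minimizer in $\SA^k_P$. Both minima are finite if $P\geq P_0$.
\end{theorem}

We call the data $(M,N,B_1,B_2)$ \emph{compressive} in either of the following
cases:
\begin{itemize}
\item[(a)] $B_1>0=B_2$ and $\vol N<3^{-n/2}\vol M$;
\item[(b)] $B_1+B_2>0$, and $M$ and $N$ are round spheres with outward normals
whose radii satisfy $R_M>3R_N$.
\end{itemize}

\begin{theorem}\label{th:sharp}
Let $n\geq1$ and $0\leq k<(n+3)/2$.\\
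(i) If the data are compressive, then $E$ has no minimizer in $\SA^k_P$ for
any sufficiently large $P$.\\
(ii) There are $\Omega$, $M$, and $N$, depending only on $n$, such that for
$B_1=0<B_2$ the functional $\SE$ has no minimizer in $\SA^k_P$ for any
sufficiently large $P$.\\
Both statements remain true if the maps $f_t$ in definition~\ref{df:adm} are
required to be $C^r$ embeddings, for any $1\leq r\leq\infty$.
\end{theorem}

\begin{theorem}\label{th:boundary}
Let $k\geq (n+3)/2$ and $P\geq P_0$.\\
(i) If the data are compressive, then every minimizer of $E$ in $\SA^k_P$ has
$\|v\|=P$.\\
(ii) Let $B_1,B_2>0$. If $N$ is not the image of $M$ under an orientation
preserving rigid motion of $\R^d$, then every minimizer of $\SE$ in $\SA^k_P$
has $\|v\|=P$. If it is such an image, then for large $P$ there is a minimizer
with $\|v\|<P$.
\end{theorem}

\section{Bending and Morphing via Vector Fields\\ of Critical Regularity}

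This section contains the proof of theorem~\ref{th:main}. We assume that
$k\geq k_*$. Constants may depend on $k$, $\Omega$, $M$, and an upper bound
for the norms of the time-dependent fields involved. Recall that weakly
convergent sequences are bounded.

Fix a real Schwartz function $\kappa$ on $\R^d$ such that convolution with
$\kappa$ is a Fourier multiplier equal to $1$ for $|\xi|\leq1$ and to $0$ for
$|\xi|\geq2$. Put $\kappa_j=2^{jd}\kappa(2^j\cdot)$, $S_ju=\kappa_j*u$,
$\Delta_0=S_0$, and $\Delta_j=S_j-S_{j-1}$ for $j\geq1$. For
$0<r\leq\operatorname{diam}\Omega$, let
$\ell(r)=1+\log(\operatorname{diam}\Omega/r)$.

\begin{lemma}\label{lm:LP}
Let $u\in V^k$.\\
(i) The field $u$ is continuous, vanishes off $\Omega$, and satisfies
$|u|\leq C\|u\|_{V^k}$ and
$$|u(x)-u(y)|\leq C\|u\|_{V^k}\,r\sqrt{\ell(r)},
\qquad r=|x-y|>0,\quad x,y\in\bar\Omega .$$
(ii) Let $\mu$ be a finite Borel measure on $\R^d$ with
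$\mu(B(x,r))\leq Kr^{1/2}$ for all $x$ and all $r>0$. Then, for all
$2\leq q<\infty$ and $J\geq0$,
$$\sum_{j\geq J}\|D\Delta_ju\|_{L^q(\mu)}
\leq C_K\sqrt q\;2^{-J/(2q)}\|u\|_{V^k},$$
where $C_K$ does not depend on $q$, $J$, $u$, or $\mu$.
\end{lemma}

Both inequalities are of known type (see \cite{Z} and \cite{A}). A short proof
of the form that we need is given in appendix~\ref{app:LP}.

\begin{lemma}\label{lm:flow}
Let $v\in\SH^k$. For each $x\in\bar\Omega$, equation~\eqref{eq:ode} has a
unique solution $\eta^v_t(x)$ with $\eta^v_0(x)=x$. Each $\eta^v_t$ is a
homeomorphism of $\bar\Omega$ that preserves $\Omega$, and
\begin{equation}\label{eq:holder}
C^{-1}|x-y|^2\leq|\eta^v_t(x)-\eta^v_t(y)|\leq C|x-y|^{1/2}.
\end{equation}
If $v^l\wto v$ in $\SH^k$, then $\eta^{v^l}\to\eta^v$ uniformly on
$\bar\Omega\times[0,1]$.
\end{lemma}

\begin{proof}
By lemma~\ref{lm:LP}(i) and Carath\'eodory's theorem, through each point of
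$\bar\Omega\times[0,1]$ there passes a solution defined on $[0,1]$. It stays
in $\bar\Omega$ because $v$ vanishes off $\Omega$. Let $r(t)$ be the distance
between two solutions. On an interval where $r>0$, we have
$$\Big|\frac{d}{dt}\sqrt{\ell(r)}\Big|=\frac{|\dot r|}{2r\sqrt{\ell(r)}}
\leq C\|v_t\|_{V^k}.$$
Thus $\ell(r)$ stays bounded, so two solutions that differ at one time never
meet. Moreover, $\ell(r(t))\leq2\ell(r(s))+C$ for all $s,t$; that is,
$r(t)\geq C^{-1}r(s)^2$. This proves uniqueness, bijectivity, and
inequality~\eqref{eq:holder}. The points of $\pd\Omega$ are fixed, so $\Omega$
is preserved.

Suppose that $v^l\wto v$. The maps $\eta^{v^l}$ are uniformly H\"older
continuous in $x$ and in $t$. By the Arzel\`a--Ascoli theorem, it suffices to
show that each uniform subsequential limit $\xi$ equals $\eta^v$. By
lemma~\ref{lm:LP}(i), along the subsequence,
$$\eta^{v^l}_t(x)=x+\int_0^tv^l_s(\xi_s(x))\,ds+o(1).$$
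The integral is a bounded linear function of $v^l\in\SH^k$. Hence $\xi_t(x)$
solves equation~\eqref{eq:ode}, and $\xi=\eta^v$ by uniqueness.
\end{proof}

Put $f^v_t=F^v(\cdot,t)=\eta^v_t|_M$. The next proposition replaces the
uniform bounds on derivatives of the flow that are used in \cite{BCH}.

\begin{proposition}\label{pr:key}
Let $1\leq q<\infty$.\\
(i) For every $v\in\SH^k$ and $t\in[0,1]$, the map $f=f^v_t$ is an injective
weak immersion with
$$\|df\|_{L^q(M)}+\|1/\sigma_f\|_{L^q(M)}\leq C_q .$$
The map $t\mapsto df^v_t$ is continuous with values in $L^q(M)$.\\
(ii) If $v^l\wto v$ in $\SH^k$, then
$\sup_t\|df^{v^l}_t-df^v_t\|_{L^q(M)}\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the variational equation.}
Let $\mu_t$ be the image of the volume measure of $M$ under $f^v_t$. By
inequality~\eqref{eq:holder}, the preimage of a ball of radius $r$ has
diameter at most $Cr^{1/2}$. Because $M$ is compact and $n\geq1$, a subset of
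$M$ of diameter $\rho$ has volume at most $C\rho$. Therefore
lemma~\ref{lm:LP}(ii) applies to $\mu_t$, with a constant independent of $t$.
Define
$$A^v_J(p,t)=(DS_Jv_t)(f^v_t(p)),\qquad
\Theta^v_J(p)=\sum_{j\geq J}\int_0^1\big|(D\Delta_jv_t)(f^v_t(p))\big|\,dt,$$
where $|\cdot|$ is the operator norm, and put $\Theta^v=\Theta^v_0$. By
Minkowski's inequality,
\begin{equation}\label{eq:Theta}
\|\Theta^v_J\|_{L^i(M)}\leq C\sqrt i\;2^{-J/(2i)},\qquad i\geq2 .
\end{equation}
The series $\sum_i(Cq\sqrt i)^i/i!$ converges for every $q$. Hence
\begin{equation}\label{eq:exp}
\int_Me^{q\Theta^v}\w_M\leq C_q\qquad\text{for all }q<\infty .
\end{equation}

For almost every $p$ we have $\Theta^v(p)<\infty$. For such $p$, the functions
$A^v_J(p,\cdot)$ converge in $L^1(0,1)$ to a limit $A^v(p,\cdot)$, and
$$\int_0^1|A^v|\,dt\leq\Theta^v,\qquad
\int_0^1|A^v-A^v_J|\,dt\leq\Theta^v_{J}.$$
Let $Y^v(p,\cdot)$ solve the linear matrix equation $\dot Y=A^vY$, $Y(0)=I$.
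It is invertible, and Gronwall's inequality gives
\begin{equation}\label{eq:Y}
|Y^v(p,t)|\leq e^{\Theta^v(p)},\qquad |Y^v(p,t)^{-1}|\leq e^{\Theta^v(p)}.
\end{equation}

\emph{Step 2: convergence of its solutions.}
Let $v^l\wto v$. We use the superscript $l$ for objects attached to $v^l$ and
no superscript for those attached to $v$. Put
$$Q^l(p,t)=\int_0^t(A^l-A)(p,s)\,ds,\qquad \rho^l(p)=\sup_t|Q^l(p,t)|.$$
Since $|DS_Ju|+|D^2S_Ju|\leq C_J\|u\|_{V^k}$, we have
$$\rho^l(p)\leq\Theta^l_J(p)+\Theta_J(p)+C_J\sup|F^l-F|
+\sup_t\Big|\int_0^t\big(DS_J(v^l_s-v_s)\big)(f_s(p))\,ds\Big| .$$
Fix $J$. For each $(p,t)$, the last integral tends to zero by weak
convergence. It is H\"older continuous in $t$ and bounded, uniformly in $l$
and $p$. Therefore its supremum over $t$ tends to zero for every $p$, and in
$L^2(M)$. By lemma~\ref{lm:flow} and estimate~\eqref{eq:Theta}, we obtain
$\limsup_l\|\rho^l\|_{L^2}\leq C2^{-J/4}$. As $J$ is arbitrary, $\rho^l\to0$
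in $L^2(M)$.

An integration by parts yields, for almost every $p$,
$$(Y^l-Y)(t)=\int_0^tA^l(Y^l-Y)\,ds+Q^l(t)Y(t)-\int_0^tQ^lAY\,ds .$$
The last two terms together are bounded by
$\rho^l(1+\Theta)e^{\Theta}\leq\rho^le^{2\Theta}$. By Gronwall's inequality,
$$\sup_t|Y^l-Y|\leq\rho^l\,e^{2\Theta+\Theta^l}.$$
In view of estimate~\eqref{eq:exp}, the left-hand side tends to zero in
$L^1(M)$. By estimates~\eqref{eq:exp} and~\eqref{eq:Y}, it is bounded in every
$L^q(M)$. Hence it tends to zero in every $L^q(M)$ with $q<\infty$.

\emph{Step 3: identification of the differential.}
Given $v$, choose fields $v^l$ in $C_c^\infty(\Omega\times(0,1);\R^d)$ that
converge to $v$ in $\SH^k$. For these smooth fields,
$A^l(p,t)=Dv^l_t(f^l_t(p))$, so that $df^l_t=Y^l(\cdot,t)|_{TM}$. By
lemma~\ref{lm:flow} and step~2, for every $t$ the map $f^v_t$ belongs to
$W^{1,q}$ and
$$df^v_t=Y^v(\cdot,t)|_{TM}.$$
Statement (ii) now follows from step~2. Statement (i) follows from
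estimates~\eqref{eq:exp} and~\eqref{eq:Y} and dominated convergence.
\end{proof}

Let $f$ be a weak immersion with $\nu_f\in W^{1,1}$. Since $|\nu_f|=1$, at
almost every point each vector $d\nu_fX$ is orthogonal to $\nu_f$, and so
equals $df\,X'$ for some $X'$ with $|X'|\leq|d\nu_fX|/\sigma_f$. From
$|d\nu_fX|^2=\II_f(X,X')$ we get
\begin{equation}\label{eq:gauss}
|d\nu_f|\leq\|\II_f\|/\sigma_f\quad\text{almost everywhere.}
\end{equation}

\begin{lemma}\label{lm:lsc}
Let $f^l$ and $f$ be weak immersions such that $df^l\to df$ in $L^4(M)$ and
$1/\sigma_{f^l}$ is bounded in $L^4(M)$. Then $W(f)\leq\liminf_lW(f^l)$.
\end{lemma}

\begin{proof}
The first term of $W$ converges because $g_{f^l}\to g_f$ in $L^2$. Suppose
that $B_2>0$ and that the lower limit is finite. Pass to a subsequence along
which $W(f^l)$ is bounded and tends to the lower limit, and $df^l\to df$
almost everywhere. Then $\nu_{f^l}\to\nu_f$ almost everywhere, since $df$ is
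injective almost everywhere. The tensors $\II_{f^l}$ are bounded in $L^2$. By
inequality~\eqref{eq:gauss} and H\"older's inequality, $d\nu_{f^l}$ is bounded
in $L^{4/3}$. Hence $\nu_f\in W^{1,4/3}$ and $d\nu_{f^l}\wto d\nu_f$ in
$L^{4/3}$. Together with the strong convergence of $df^l$ in $L^4$, this gives
$\II_{f^l}\wto\II_f$ in $L^1$, and therefore in $L^2$. The $L^2$ norm is
weakly lower semicontinuous.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:main}]
(i) By lemma~\ref{lm:flow} and proposition~\ref{pr:key}, $(v,F^v)$ is a stage.
Any stage $(v,F)$ that starts at the inclusion satisfies
$F(p,\cdot)=F^v(p,\cdot)$ for almost every $p$ by uniqueness, and for every
$p$ by continuity. The regularity of the inverse of $f^v_1$ follows from
proposition~\ref{pr:key} applied to $N$ and the field $-v_{1-t}$.

(ii) By proposition~\ref{pr:key}(i) and lemma~\ref{lm:lsc}, the function
$t\mapsto W(f^v_t)$ is lower semicontinuous for every $v$, and hence
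measurable. Take a minimizing sequence for either functional. After passing to
a subsequence, $v^l\wto v$, where $\|v\|\leq P$. The maps $f^{v^l}_1$ converge
uniformly to $f^v_1$, and each has image $N$. Since $M$ is compact,
$f^v_1(M)=N$. Thus $(v,F^v)\in\SA^k_P$.

Extend $g_N$ and $\II_N$ by zero in the normal direction to continuous fields
of bilinear forms on $\R^d$ along $N$. Because $f^{v^l}_1\to f^v_1$ uniformly
and in $W^{1,4}$, the pull-backs of these forms converge in $L^2(M)$. Hence
$E(v^l,F^{v^l})\to E(v,F^v)$. By proposition~\ref{pr:key},
lemma~\ref{lm:lsc}, and Fatou's lemma,
$$\SE(v,F^v)\leq\int_0^1\liminf_lW(f^{v^l}_t)\,dt
\leq\liminf_l\SE(v^l,F^{v^l}).$$
In both cases $(v,F^v)$ is a minimizer. Both energies of a smooth morph are
finite, which proves the last assertion.
\end{proof}

\begin{remark}
The bounds and convergences just used survive composition on the right with a
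smooth diffeomorphism of $M$. Hence the same proof gives, for $k\geq k_*$,
minimizers of $\Lambda(f^v_1\circ\phi)$ and of $\int_0^1W(f^v_t\circ G_t)\,dt$,
where $\phi$ is a diffeomorphism and $G_t$ a smooth isotopy of $M$. This
extends \cite[theorems~1.5 and~2.10]{BCH} to the same range of $k$.
\end{remark}

\section{Bending and Morphing below the Critical\\ Exponent}

We now prove theorem~\ref{th:sharp}. Stages can be joined when each begins
with the map at which the previous one ends. Suppose that the stages
$(v^i,F^i)$ are run in succession, with time rescaled linearly, on intervals
of lengths $\tau_i$ that add up to one. The resulting stage satisfies
\begin{equation}\label{eq:join}
\|v\|^2=\sum_i\frac{\|v^i\|^2}{\tau_i},\qquad
\SE(v,F)=\sum_i\tau_i\,\SE(v^i,F^i).
\end{equation}

Every map $f_t$ constructed below is either a smooth embedding or is obtained
from a given one by a dilation and a smooth reparametrization. The last
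sentence of theorem~\ref{th:sharp} therefore needs no separate proof.

\subsection{Contraction of a Morph}

The following lemma adapts the contraction argument of \cite{BM}.

\begin{lemma}\label{lm:shrink}
Let $0\leq k<k_*$. There is a constant $P_1=P_1(k,\Omega,M,N)$ with the
following property. For every morph $(v,F)$ from $M$ to $N$ and all
sufficiently small $\delta>0$, the set $\SA^k_{P_1}$ contains a morph made of
three stages of duration $1/3$:
\begin{itemize}
\item[(I)] the maps $rf_0$, where $r$ decreases from $1$ to $\delta$;
\item[(II)] the maps $\delta f_t$, where $0\leq t\leq1$;
\item[(III)] the maps $rf_1$, where $r$ increases from $\delta$ to $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\alpha=k_*-k>0$, and $T_ru(x)=ru(x/r)$ for $0<r\leq1$. The operator $T_r$
maps $V^k$ into itself. Since $\widehat{T_ru}(\xi)=r^{d+1}\hat u(r\xi)$, we
have
$$\|T_ru\|_{V^k}\leq Cr^\alpha\|u\|_{V^k}.$$
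Choose $Z\in C_c^\infty(\Omega;\R^d)$ with $Z(x)=x$ on $M\cup N$. For
$x\in M\cup N$, the curve $r(t)x$ is a trajectory of the field
$(\dot r/r)T_rZ$, whose $V^k$ norm is at most $C|\dot r|r^{\alpha-1}$. If
$r(t)^\alpha$ is an affine function of $t$, this is at most $C/\alpha$. Thus
stages (I) and (III) have norms bounded independently of $\delta$ and $(v,F)$.
Stage (II) is generated by $T_\delta v_t$. Its norm is at most
$C\delta^\alpha\|v\|$, which is less than one for small $\delta$. Now apply
formula~\eqref{eq:join}.
\end{proof}

\subsection{The Bending Distortion Energy}

\begin{lemma}\label{lm:LH}
Let $a>0$ satisfy $\vol N<(a/3)^{n/2}\vol M$, and let $h:M\to N$ be an
injective weak immersion with $h^*g_N\in L^2$. There is a smooth family
$\phi_s$, $|s|\leq s_0$, of diffeomorphisms of $M$, with $\phi_0=\id$, such
that the function
$$I(s)=\int_M\|(h\circ\phi_s)^*g_N-ag_M\|^2\,\w_M$$
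is smooth and $I''(0)<0$.
\end{lemma}

The proof is a second variation computation, given in appendix~\ref{app:LH}.

\begin{lemma}\label{lm:improve}
Let $k\geq0$ and let the data be compressive. For every morph $(v,F)$ with
$E(v,F)<\infty$ and every $\ep>0$, there is a morph $(v',F')$ with
$\|v'\|\leq\|v\|+\ep$ and $E(v',F')<E(v,F)$.
\end{lemma}

\begin{proof}
We claim that
$$\Lambda(h)=c\int_M\|h^*g_N-ag_M\|^2\,\w_M+c'$$
for constants $c>0$ and $c'$, and a number $a$ as in lemma~\ref{lm:LH}. In
case (a), take $a=1$. In case (b), put $\rho=R_N/R_M<1/3$. The integrand of
$\Lambda$ is
$$B_1\|h^*g_N-g_M\|^2+B_2R_N^{-2}\|h^*g_N-\rho g_M\|^2 .$$
Completing the square gives the stated form, with $a$ a convex combination of
$1$ and $\rho$. Then $a\geq\rho>3\rho^2$, and $\vol N=\rho^n\vol M$. This
proves the claim.

Apply lemma~\ref{lm:LH} to $h=f_1$. Since $I''(0)<0$, there are arbitrarily
small $s\neq0$ with $\Lambda(f_1\circ\phi_s)<\Lambda(f_1)$. Extend
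$(\pd_s\phi_s)\circ\phi_s^{-1}$ to a smooth field $w(x,s)$ with compact
support in $\Omega$. The stage $t\mapsto\phi_{st}$ is generated by
$s\,w(x,st)$, whose norm is at most $\ep$ for small $s$. Follow it by the
stage $t\mapsto f_t\circ\phi_s$, which is generated by $v$. Note that $v\neq0$
because $M\neq N$. If the durations are proportional to $\ep$ and $\|v\|$,
formula~\eqref{eq:join} gives $\|v'\|\leq\|v\|+\ep$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:sharp}(i)]
Let $P\geq P_1$. The morph in lemma~\ref{lm:shrink} has the same final map as
the given one. Hence the infimum of $E$ over $\SA^k_P$ equals its infimum over
all morphs. This infimum is finite, and by lemma~\ref{lm:improve} it is not
attained.
\end{proof}

\subsection{The Morphing Distortion Energy}

Let $B_1=0<B_2$. In our examples $M$ is a compact smooth domain in the
hyperplane $\R^n=\R^n\times\{0\}$. Thus $\II_M=0$, and
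$W(\delta f)=\delta^2W(f)$ for $\delta>0$.

\begin{lemma}\label{lm:flat}
If $\SE(v,F)=0$, then every set $f_t(M)$ lies in an affine hyperplane.
\end{lemma}

\begin{proof}
For almost every $t$ we have $\II_{f_t}=0$. By inequality~\eqref{eq:gauss},
$\nu_{f_t}$ is then constant, and so is $\langle f_t,\nu_{f_t}\rangle$. The
conclusion extends to all $t$ because $F$ is continuous and the hyperplanes
that meet $\bar\Omega$ form a compact set.
\end{proof}

In each dimension we will choose $N$ so that $\inf\SE=0$, although no morph
has the property in lemma~\ref{lm:flat}.

\begin{proof}[Proof of theorem~\ref{th:sharp}(ii) for $n\geq3$]
Let $M$ be a closed ball in $\R^n$ with a thin open tubular neighborhood $U$
of an interior round circle removed. Its boundary components are a sphere
$\Sigma$ and $\pd U\cong\Sph^1\times\Sph^{n-2}$, which are not homeomorphic.
Choose an orientation preserving M\"obius transformation $\iota$ of
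$\R^d\cup\{\infty\}$ that preserves $\R^n\cup\{\infty\}$ and sends a point of
$U$ to $\infty$. Put $N=\iota(M)$. In $\R^n$, the interior of $M$ lies inside
$\Sigma$, whereas the interior of $N$ lies outside the sphere $\iota(\Sigma)$.

The orientation preserving M\"obius transformations whose pole is not in $M$
form a fiber bundle over the connected set $(\R^d\cup\{\infty\})\setminus M$.
The fiber is the connected group of direct similarities. Hence a smooth path
of such transformations joins the identity to $\iota$. It defines a smooth
isotopy from $M$ to $N$, and we take $\Omega$ large enough to contain it.

Apply lemma~\ref{lm:shrink} to the corresponding smooth morph $(v,F)$. Stages
(I) and (III) consist of flat embeddings and have no energy. The new morph
therefore has energy $\delta^2\SE(v,F)/3$. Thus $\inf\SE=0$ on $\SA^k_P$ for
every $P\geq P_1$.

Suppose that some morph has zero energy, and let $H_t\supset f_t(M)$ be the
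hyperplanes given by lemma~\ref{lm:flat}. By invariance of domain, $H_t$ is
unique, and hence it depends continuously on $t$. Choose a continuous path of
rigid motions $O_t$ with $O_0=\id$ and $O_t(H_t)=\R^n$, and put
$e_t=O_t\circ f_t$. Fix an interior point $p$ of $M$. Because each $e_t$ is
injective, the winding number of $e_t|_\Sigma$ about $e_t(p)$ in $\R^n$ is
independent of $t$. At $t=0$ it is $\pm1$. The homeomorphism $f_1:M\to N$ must
carry $\Sigma$ onto $\iota(\Sigma)$, and $f_1(p)$ lies outside this sphere. So
the winding number at $t=1$ is zero, a contradiction.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:sharp}(ii) for $n\leq2$]
Here $k<k_*\leq5/2$. Let $M\subset\R^n$ be a compact convex smooth domain with
$M\cap\{0\leq x_1\leq1\}=[0,1]^n$. Write its points as $p=(p_1,p')$, where
$p'$ is absent if $n=1$. Fix a nonzero $z\in C_c^\infty(0,1)$, and let $N$ be
the graph of $z(p_1)$ over $M$. Let $\Omega$ contain $M\times[-K,K]$, where
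$K=1+\max|z|$, and let $\zeta\in C_c^\infty(\Omega)$ equal one on this set.
Since $N$ lies in no hyperplane, lemma~\ref{lm:flat} shows that every morph
has positive energy. We will make the energy small by concentrating the
curvature in narrow bands and moving a large part of $M$ into these bands.

Let $\theta>0$ be a smooth $1$-periodic function with mean one, and put
$$\ep=\int_0^1\sqrt\theta\,dx,\qquad
\lambda=\frac12+\frac{\sqrt\theta}{2\ep}.$$
By concentrating $\theta$, we can make $\ep$ as small as we wish. The function
$\lambda$ has mean one, and
\begin{equation}\label{eq:theta}
\int_0^1\theta^2\lambda^{-3}\,dx\leq8\ep^3\int_0^1\sqrt\theta\,dx=8\ep^4 .
\end{equation}
Choose periodic functions $\theta_2$ and $\lambda_1$ with
$\theta_2''=\theta-1$ and $\lambda_1'=\lambda-1$. Choose
$\beta\in C_c^\infty(0,1)$ with $0\leq\beta\leq1$ and $\beta=1$ near
$\supp z$. For large integers $m$, define
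$$u_m(x)=m^{-2}z''(x)\,\theta_2(mx),\qquad
\chi_m(x)=x+m^{-1}\beta(x)\,\lambda_1(mx).$$
In what follows $\theta$ is fixed and $m\to\infty$. We have
$\chi_m'\geq1/2-O(1/m)$. Thus $\chi_m$ is a diffeomorphism of $\R$ that is the
identity outside $(0,1)$, and $\chi_m'(x)=\lambda(mx)$ on $\supp z$. Let
$\phi_m=\chi_m^{-1}$. For a smooth function $y$ supported in $\supp z$, the
map
$$f[y](p)=\big(\phi_m(p_1),\,p',\,y(\phi_m(p_1))\big)$$
parametrizes the graph of $y$ over $M$. Its second fundamental form has only
one nonzero component, of size at most $|y''\circ\phi_m|(\phi_m')^2$. The
substitution $x=\phi_m(p_1)$ gives
\begin{equation}\label{eq:graph}
W(f[y])\leq B_2\int_0^1y''(x)^2\,\lambda(mx)^{-3}\,dx .
\end{equation}

Let $\beta_1\in C_c^\infty(\R)$ equal one on $[-1,1]$, let $\mathbf e$ be the
last coordinate vector of $\R^d$, and for $0\leq t\leq1$ put
$$w_{m,t}(x)=\zeta(x)\,u_m(x_1)\,\beta_1\big(m(x_d-tz(x_1))\big)\,\mathbf e .$$
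The derivatives of order $i$ of this field are $O(m^{i-2})$, and its support
has volume $O(1/m)$. By interpolation between $L^2$ and $H^3$,
$$\sup_t\|w_{m,t}\|_{V^k}=O(\tau_m),\qquad\text{where }\tau_m:=m^{k-5/2}\to0 .$$
We take $m$ so large that $m|u_m|\leq1$, and we join three stages.

\emph{First stage.} The maps $p\mapsto((1-t)p_1+t\phi_m(p_1),p',0)$ form a
smooth isotopy of $M$ onto itself. Lemma~\ref{lm:shrink}, with $M$ in place of
$N$, converts it into a stage from the inclusion to $f[0]$. This stage is
flat, so it has zero energy. Its norm is at most a constant $P_1$ that does
not depend on $\theta$ or $m$.

\emph{Second stage.} The maps $f[t(z+u_m)]$ are generated by the field
$\zeta z(x_1)\mathbf e+w_{m,t}$. We have
$(z+u_m)''(x)=z''(x)\theta(mx)+O(1/m)$. By inequalities~\eqref{eq:theta}
and~\eqref{eq:graph} and periodic averaging, the energy of this stage is at
most $8B_2\ep^4\|z''\|_{L^2}^2+o(1)$.

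\emph{Third stage.} The maps $f[z+(1-t)u_m]$ are generated by $-w_{m,1}$, and
the last of them has image $N$. This stage has norm $O(\tau_m)$ and, by
inequality~\eqref{eq:graph}, energy $O(1)$.

Give the stages the durations $1/2-\tau_m$, $1/2$, and $\tau_m$. By
formula~\eqref{eq:join}, the resulting morphs satisfy
$$\limsup_m\|v\|^2\leq2P_1^2+2\|\zeta z(x_1)\mathbf e\|_{V^k}^2,\qquad
\limsup_m\SE\leq4B_2\ep^4\|z''\|_{L^2}^2 .$$
The first bound is independent of $\theta$. If $P^2$ exceeds it, we let
$\ep\to0$ and conclude that $\inf\SE=0$ on $\SA^k_P$.
\end{proof}

\section{Minimizers and the Boundary\\ of the Admissible Set}

\begin{proof}[Proof of theorem~\ref{th:boundary}]
Statement (i) follows from lemma~\ref{lm:improve}: a morph with finite energy
and $\|v\|<P$ can be improved within $\SA^k_P$.

For statement (ii), let $(v,F)$ be a minimizer of $\SE$ with $\|v\|<P$. We use
the change of time that appears for circles in \cite[section~3]{BCH}. Choose
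$0<\tau<1$ with $\|v\|^2/\tau\leq P^2$. Keep $M$ at rest for the time
$1-\tau$, and then run $(v,F)$ in the time $\tau$. By formula~\eqref{eq:join},
the new morph is admissible and has energy $\tau\SE(v,F)$. The minimum is
finite, so it must be zero.

Hence $W(f_t)=0$ for almost every $t$. By lower semicontinuity in $t$, the map
$h=f_1$ satisfies $W(h)=0$. In particular, $dh$ is a linear isometry almost
everywhere. Therefore $h$ is Lipschitz and does not increase the lengths of
curves. A Lipschitz map preserves null sets, so by Rademacher's theorem, for
almost every $y\in N$ the map $h$ is differentiable at $h^{-1}(y)$ with
isometric differential. The continuous map $h^{-1}$ is then differentiable at
$y$, also with isometric differential. By theorem~\ref{th:main}(i), $h^{-1}$
is a Sobolev map, so it does not increase lengths either.

Thus $h$ preserves the Riemannian distances of the interiors of $M$ and $N$,
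and it is smooth there by the Myers--Steenrod theorem. Moreover, $g_h=g_M$ and
$\II_h=\II_M$. Two immersions of a connected oriented $n$-manifold into $\R^d$
with the same fundamental forms differ by an orientation preserving rigid
motion (see \cite{KN} for both theorems). So $N$ is the image of $M$ under
such a motion.

Conversely, let $N=OM+b$ with $O\in SO(d)$. Rotate $M$ about the origin to
$OM$, and then translate it along a segment to $N$. This motion stays in the
ball $\Omega$ and has zero energy. It is a minimizer with $\|v\|<P$ once $P$
is large.
\end{proof}

\section{Discussion}

The theorem of \cite{BCH} does not depend on Lipschitz continuity of the
vector fields. At $k=k_*$, a bound on the norm still prevents two points from
approaching each other too closely, and this suffices to control the tangent
planes of the moving hypersurface. For $k<k_*$, the whole hypersurface can be
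contracted at bounded cost, and the bound places no restriction on the
time-one map.

By theorem~\ref{th:boundary}, the radius $P$ is in general part of the model:
increasing it always lowers the minimum in the cases described there.

Two questions remain open. At $k=k_*$, our minimizers are homeomorphisms of
class $W^{1,q}$ for all finite $q$, and we do not know whether minimality
forces them to be $C^1$ diffeomorphisms, as they are for $k>k_*$. Also, while
the examples for $E$ cover closed hypersurfaces and all nonzero pairs of
weights, those for $\SE$ have boundary and use $B_1=0$. We have not decided
whether $\SE$ has minimizers for some $k<k_*$ under the additional assumption
that $B_1>0$ or that $M$ is closed.

\appendix

\section{Proof of Lemma~\ref{lm:LP}}\label{app:LP}

Put $u_j=\Delta_ju$ and $a_j=2^{jk_*}\|u_j\|_{L^2}$. By Plancherel's theorem,
$\sum_ja_j^2\leq C\|u\|_{V^k}^2$. The Fourier transform of $u_j$ is supported
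in $|\xi|\leq2^{j+1}$. Hence $u_j=\kappa_{j+1}*u_j$ and
\begin{equation}\label{eq:bern}
\|u_j\|_{L^\infty}\leq C2^{-j}a_j,\qquad
\|Du_j\|_{L^\infty}\leq Ca_j,\qquad
\|Du_j\|_{L^2}\leq C2^{-jd/2}a_j .
\end{equation}

(i) The series $\sum_j u_j$ converges uniformly, and $|u|\leq C\|u\|_{V^k}$.
In particular, $u$ is a uniform limit of fields supported in $\Omega$. By
estimates~\eqref{eq:bern} and the Cauchy--Schwarz inequality,
$$|u(x)-u(y)|\leq C\sum_j\min(r,2^{-j})\,a_j
\leq C\|u\|_{V^k}\Big(\sum_j\min(r,2^{-j})^2\Big)^{1/2},$$
and the last sum is at most $Cr^2\ell(r)$.

(ii) Since $\kappa$ decays rapidly, for every $y\in\R^d$ we have
$$\int|\kappa_{j+1}(x-y)|\,d\mu(x)
\leq C2^{jd}\sum_{i\geq0}2^{-i}\mu\big(B(y,2^{i-j})\big)
\leq CK2^{j(d-1/2)} .$$
Also, $|Du_j|^2\leq C|\kappa_{j+1}|*|Du_j|^2$ by the Cauchy--Schwarz
inequality. Integration with respect to $\mu$ gives
$\|Du_j\|_{L^2(\mu)}^2\leq CK2^{-j/2}a_j^2$. Combining this with the uniform
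bound in display~\eqref{eq:bern}, we obtain
$$\|Du_j\|_{L^q(\mu)}\leq\|Du_j\|_{L^2(\mu)}^{2/q}\|Du_j\|_{L^\infty}^{1-2/q}
\leq C_K2^{-j/(2q)}a_j ,$$
with $C_K$ independent of $q\geq2$. Finally, we sum over $j\geq J$, using the
Cauchy--Schwarz inequality and $\sum_{j\geq J}2^{-j/q}\leq Cq\,2^{-J/q}$.
\qed

\section{The Second Variation and the Proof\\ of Lemma~\ref{lm:LH}}
\label{app:LH}

Write $g=g_M$ and $G=h^*g_N$, and let $0<\mu_1\leq\dots\leq\mu_n$ be the
eigenvalues of $G$ relative to $g$. For a $W^{1,1}$ map, the area formula
holds on a suitable set of full measure \cite{H}. Since $h$ is injective, it
gives
$$\int_M\sqrt{\mu_1\cdots\mu_n}\,\w_M\leq\vol N<(a/3)^{n/2}\vol M .$$
Therefore $\mu_1<a/3$ on a set of positive measure. Choose a chart in the
interior of $M$ that meets this set in positive measure, and identify its
domain with an open set $U\subset\R^n$.

For $X\in C_c^\infty(U;\R^n)$ and small $s$, let $\chi_s=\id+sX$ in $U$ and
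$\chi_s=\id$ elsewhere, and put $\phi_s=\chi_s^{-1}$. Then
$(h\circ\phi_s)^*g_N=\phi_s^*G$. Pulling the integrand of $I$ back by
$\chi_s$, we find that
$$I(s)-I(0)=\int_U\big[L(x,\chi_s(x),D\chi_s(x))-L(x,x,\mathrm{Id})\big]\,dx,$$
where
$$L(x,y,A)=\|G(x)-a\gamma\|_\gamma^2\,\sqrt{\det\gamma},\qquad
\gamma=A^Tg(y)A,$$
and $\|\cdot\|_\gamma$ is the tensor norm defined by $\gamma$. The function
$L$ is smooth in $(y,A)$ near $(x,\mathrm{Id})$. On $\supp X$, each of its
derivatives in these variables is bounded by a multiple of the integrable
function $1+\|G\|^2$. Hence $I$ is smooth, and
$$I''(0)=\int_U\big(L_{yy}[X,X]+2L_{yA}[X,DX]+L_{AA}[DX,DX]\big)\,dx,$$
with the derivatives evaluated at $(x,x,\mathrm{Id})$.

Suppose that $I''(0)\geq0$ for all $X$. Take
$X=\ep\,\zeta(x)\sin(\xi\cdot x/\ep)\,e$, where $\zeta\in C_c^\infty(U)$ and
$e,\xi\in\R^n$ with $\xi\neq0$, and let $\ep\to0$. By the Riemann--Lebesgue
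lemma,
$$\int_U\zeta^2\,L_{AA}[e\otimes\xi,e\otimes\xi]\,dx\geq0 .$$
Since $\zeta$ is arbitrary, and by using a countable dense set of pairs
$(e,\xi)$, we conclude that at almost every $x\in U$
\begin{equation}\label{eq:LH}
L_{AA}[e\otimes\xi,e\otimes\xi]\geq0\qquad\text{for all }e,\xi .
\end{equation}

Choose such a point at which $0<\mu_1<a/3$. Let $e$ be a $g$-unit eigenvector
for $\mu_1$, and let $\xi=g(x)e$. For $A=\mathrm{Id}+(\tau-1)\,e\otimes\xi$,
the form $\gamma$ has the matrix $\operatorname{diag}(\tau^2,1,\dots,1)$ in a
$g$-orthonormal eigenbasis of $G$ that begins with $e$. Thus
$$\frac{L(x,x,A)}{\sqrt{\det g(x)}}
=\tau\Big[\Big(\frac{\mu_1}{\tau^2}-a\Big)^2+\sum_{i\geq2}(\mu_i-a)^2\Big].$$
The second derivative of the right-hand side at $\tau=1$ is
$4\mu_1(3\mu_1-a)<0$, which contradicts inequality~\eqref{eq:LH}. Hence
$I''(0)<0$ for some $X$. \qed

\end{document}
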